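# The Price of an Exit Clause in Anytime Contracts

Claude

*Autonomous unpublished manuscript*

**Abstract.** An anytime contract keeps an AI provider on its high-quality model however the client decides to leave. Velasevic, Saig and Mazumdar identified the anytime contract of least budget. We ask how much more such protection can cost than a contract with a known end date. With horizon $T$ and a costless alternative model, the worst-case ratio of budgets is $T$ for history-dependent signals, $\Theta(\log T)$ for independent signals, and between $1.298$ and $2$ for i.i.d. signals. A costly alternative adds at most its own running cost to the budget. For expected pay, the ratio can approach $T$ even with Bernoulli signals. We determine the minimum pay of every i.i.d. instance up to universal constants. It is within a constant factor of the minimum budget as soon as the most favorable signal is expected to occur once. Finally, we show that a min-pay contract can be written as a likelihood-ratio test times a martingale. We compute it exactly, in $O(T^4)$ operations for Bernoulli signals, where the existing formulation has doubly exponentially many constraints.

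## 1 Introduction

Organizations that buy AI services usually cannot see which model answers their requests. Performance-based pay can discourage the provider from substituting a cheaper one, but clients also want the freedom to cancel. Velasevic, Saig and Mazumdar [1] showed that this freedom can destroy the incentives of standard contracts. They introduced *anytime contracts*, which remain incentive compatible under every admissible stopping rule, and proved that a scaled likelihood-ratio test minimizes the budget.

A client deciding whether to insist on an exit clause needs to know its cost. The optimal budget in [1] is a maximum over all stopping rules. It is evaluated numerically there and compared with the budget for a known end date, but the ratio is not bounded.

There is reason to expect a large ratio. Suppose the two models have almost equal pass rates, and the client leaves as soon as the evidence between them returns to neutral. The resulting record separates the models no better than a single task does, whereas $T$ tasks separate them about $\sqrt T$ times better. However, this client also stays for only about $\sqrt T$ steps on average, so the provider saves correspondingly less by cheating. The two effects cancel. We ask whether this cancellation is a general law, and whether it protects expected pay as well as budget.

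**Contributions.**

- **The price in budget.** For i.i.d. signals, an exit clause at most doubles the budget, apart from the running cost of the cheap model. The worst-case factor becomes $\Theta(\log T)$ without stationarity and $T$ without independence (Theorem 1, Propositions 1–3). The main tool is a Wald-type inequality for total variation distance.
- **The price in expected pay.** We determine both optimal values for every i.i.d. instance, up to constants that do not depend on the laws, the costs or the horizon (Theorem 2). Under a mild condition, the min-budget contract is a constant-factor approximation for min-pay. This fails at fixed duration.
- **Exact min-pay contracts.** For arbitrary routers, the whole trade-off between budget and pay is attained by a capped martingale times a likelihood-ratio test. An optimal contract is computable in time quadratic in the size of the history representation (Theorem 3).
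- **Exact constants for weak signals.** For a nearly fair coin and a long horizon, the price in budget tends to $4/\pi$ and the minimum pay is half the minimum budget. The min-pay contract is built from a call option on the number of successes (Proposition 4).

### 1.1 Related Work

**Anytime contracts.** The closest work is [1], whose model and budget formula we use. It writes min-pay as a linear program with one constraint per stopping rule, solves an instance with $T=3$, and observes that the solution is not a scaled test. We are not aware of an earlier bound on the price of robustness, or of an efficient min-pay algorithm, in this model.

**Statistical contracts.** At fixed duration, optimal contracts correspond to hypothesis tests [2, 3], and min-pay contracts concentrate payment on the most favorable outcome [4, 5]. Chugg, Ghosh and Ramdas [6] characterize sequential contracts by e-processes in a setting with hidden types. The martingale reduction in Theorem 3 is the Snell-envelope argument of Ramdas, Ruf, Larsson and Koolen [7]. Carrying a promised value as a state variable goes back to Spear and Srivastava [8]. What makes our recursion efficient is that its value functions share a small set of slopes.

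**Randomly stopped sums.** Wald's identity makes the Kullback–Leibler divergence of a stopped i.i.d. sample proportional to its expected length [9]; see [10] for a recent extension to e-processes. Klass [11] bounds the running maximum of a stopped sum from below by its decoupled version. Contracts require the value at the stopping time itself, and the example in Proposition 2 shows that the decoupled comparison then fails. The truncation behind our factor 2 is familiar from renewal theory [12, 13].

## 2 Problem Setting

We use the two-action game of [1] with a finite signal space $\mathcal S$. The provider deploys router $\pi_{\mathrm H}$ or $\pi_{\mathrm L}$, at a cost per step of $c_{\mathrm H}>c_{\mathrm L}\ge0$. Put $\Delta=c_{\mathrm H}-c_{\mathrm L}$. The client observes signals $s_1,s_2,\dots$ and leaves at a time in $\mathcal T_T$, the finite set of stopping times with $1\le\tau\le T$.

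**Evidence.** Write $\mathbb P,\mathbb E$ for the signal law under $\pi_{\mathrm H}$, and $\mathbb P_{\mathrm L},\mathbb E_{\mathrm L}$ for the law under $\pi_{\mathrm L}$. Let $\mathcal F_t=\sigma(s_{1:t})$. As in [1], assume $\mathbb P_{\mathrm L}\ll\mathbb P$ on each $\mathcal F_t$, and discard histories of probability zero. Let $M_t$ be the likelihood ratio of $\mathbb P_{\mathrm L}$ to $\mathbb P$ on $\mathcal F_t$, and define

$$X_t=(1-M_t)^+,\qquad D(\tau)=\mathbb E X_\tau,\qquad f_t=\mathbb E X_t .$$

Thus $D(\tau)$ is the total variation distance between the stopped laws, and $f_t$ is the distance after exactly $t$ steps. Since $X$ is a submartingale, $f_t$ is nondecreasing and $f_1\le D(\tau)\le f_T$. We assume $f_1>0$, since otherwise no contract works for $\tau=1$.

We call the signals *independent*, or *i.i.d.*, if they are so under each router. *Bernoulli* signals are i.i.d. with pass rates $p$ under $\pi_{\mathrm H}$ and $q<p$ under $\pi_{\mathrm L}$.

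**Contracts.** A contract pays $w_\tau=w(s_{1:\tau})\ge0$ on exit. By a change of measure, it is an anytime contract exactly when

$$\mathbb E[w_\tau(1-M_\tau)]\ \ge\ \Gamma(\tau):=c_{\mathrm H}\mathbb E\tau-c_{\mathrm L}\mathbb E_{\mathrm L}\tau\qquad\text{for all }\tau\in\mathcal T_T. \tag{1}$$

Its *budget* is $\max w$ and its *pay* is $\max_\tau\mathbb E w_\tau$. Let $B^\star$ and $Z^\star$ be the least budget and the least pay of an anytime contract. The first formula below is Theorem 1 of [1]. The lower bound in the second follows from (1) by bounding $1-M_\tau$ by the largest value of $X_\tau$.

$$B^\star=\max_{\tau\in\mathcal T_T}\frac{\Gamma(\tau)}{D(\tau)},\qquad\qquad \max_{\tau\in\mathcal T_T}\frac{\Gamma(\tau)}{\max X_\tau}\ \le\ Z^\star\ \le\ B^\star. \tag{2}$$

**Price of robustness.** If the duration is known to be $t$, the optimal values are

$$B^{\mathrm{fix}}_t=\frac{\Delta t}{f_t},\qquad Z^{\mathrm{fix}}_t=\frac{\Delta t}{\max X_t}.$$

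The second is attained by paying only on a history that maximizes $X_t$. Let $B^{\mathrm{fix}}$ and $Z^{\mathrm{fix}}$ be the maxima of these values over $t\le T$. The *price in budget* is $B^\star/B^{\mathrm{fix}}$, and the *price in pay* is $Z^\star/Z^{\mathrm{fix}}$.

## 3 How Stopping Hides Evidence

We begin with three ways in which an exit clause is costly. In this section $c_{\mathrm L}=0$.

**Leaving before an informative step.** If the history reveals that the next signal will be informative, the client can leave just before it.

**Proposition 1.** *For every $T$, there are instances with binary signals whose price in budget is arbitrarily close to $T$.*

**Leaving when evidence cancels.** Independent signals give no such warning, but a later signal can erase the earlier ones.

**Proposition 2.** *For every $T$, there is an instance with independent binary signals whose price in budget exceeds $\frac14\log_2T$.*

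**Reacting to a rare success.** If successes are rare, a client who stays only after an initial success raises the budget. A client who leaves at the first success prevents payment from being concentrated on long winning streaks.

**Proposition 3.** *For all large $T$, there is a Bernoulli instance whose price in budget exceeds $1.298$. For every $T$, there are Bernoulli instances whose price in pay is arbitrarily close to $T$.*

Proofs are in Appendix A.

## 4 The Price in Budget

Our first main result shows that these examples are the worst possible for budget, up to constant factors.

**Theorem 1.** *The least budget of an anytime contract satisfies*

$$B^\star\ \le\ c_{\mathrm L}(T-1)+\begin{cases}(2-1/T)\,B^{\mathrm{fix}}_T&\text{for i.i.d. signals,}\\[2pt] \sum_{t=1}^T B^{\mathrm{fix}}_t/t&\text{for independent signals,}\\[2pt] T\,B^{\mathrm{fix}}_1&\text{in general.}\end{cases}$$

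*In particular, when $c_{\mathrm L}=0$, the price in budget is at most $2$, $1+\ln T$ and $T$, respectively.*

The proof is in Appendix B. It splits the evidence in $t$ signals into the part seen before exit and the part that would have arrived afterwards. Under independence, the client affects the second part only through the exit time. Corollary 1 below shows that the coefficient of $c_{\mathrm L}T$ cannot be lowered.

**Statistical interpretation.** The i.i.d. case rests on the inequality

$$D(\tau)\ \ge\ \frac{\mathbb E\tau}{2T-1}\,f_T\qquad\text{for all }\tau\in\mathcal T_T. \tag{3}$$

An observer who sees on average a fraction $\beta$ of a sample is therefore left with at least a fraction $\beta/2$ of its total variation distance, however they choose when to stop.

## 5 The Price in Expected Pay

For i.i.d. signals, let $s^*$ be a signal minimizing $\mathbb P_{\mathrm L}(s)/\mathbb P(s)$, and put

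$$d=1-\frac{\mathbb P_{\mathrm L}(s^*)}{\mathbb P(s^*)}=\max X_1,\qquad K=T(\Delta+c_{\mathrm L}f_T).$$

Here $d$ is the most evidence that one signal can give for $\pi_{\mathrm H}$. The proof below shows that $K$ is, within a factor 6, the largest saving $\Gamma(\tau)$ from deviating.

**Theorem 2.** *For i.i.d. signals and $T\ge2$,*

$$\frac{K}{6f_T}\le B^\star\le\frac{2K}{f_T},\qquad\qquad \frac{K}{624\,(f_T+d)}\le Z^\star\le\frac{3K}{f_T+d}.$$

*When $c_{\mathrm L}=0$, the constants $6$ and $624$ can be replaced by $1$ and $4$. The upper bound on $Z^\star$ is met either by the min-budget contract or by a contract that pays only when $s_1=s^*$.*

The proof is in Appendix C.1. A fixed-duration contract saves money by paying on rare histories with overwhelming evidence. A client can leave before the evidence rises far above its typical size $f_T$, and can overshoot that level by at most $d$. Those histories are then never reached.

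**Corollary 1.** *Let the signals be i.i.d.*

1. *If $T\,\mathbb P(s^*)\ge1$, then $Z^\star\le B^\star\le CZ^\star$ for a universal constant $C$. When $c_{\mathrm L}=0$, one can take $C=30$.*
2. *For fixed laws and costs, both prices converge to $c_{\mathrm H}/(c_{\mathrm H}-c_{\mathrm L})$ as $T\to\infty$.*

The proof is in Appendix C.2. For Bernoulli signals, the condition in the first part is $pT\ge1$.

### 5.1 Computing Min-Pay Contracts

We now allow arbitrary routers and minimize pay subject to a budget cap $B\in(0,\infty]$. For a history $h$, put $R(h)=|h|(c_{\mathrm H}-c_{\mathrm L}M(h))$, so that $\Gamma(\tau)=\mathbb E R(s_{1:\tau})$. Only this last identity is used, so the result also covers the history-dependent costs of [1].

For $y\ge0$, define

$$\phi_h(y)=\min(y,B)\,X(h)-R(h),$$

$$C_h(y)=\max\Big\{\sum_s\mathbb P(s\mid h)F_{hs}(y_s)\ :\ y_s\ge0,\ \sum_s\mathbb P(s\mid h)\,y_s=y\Big\}. \tag{4}$$

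Here $F_h=\phi_h$ if $|h|=T$, $F_h=\min(\phi_h,C_h)$ if $1\le|h|<T$, and $F_\emptyset=C_\emptyset$. One can read $y$ as the balance of an account that is reallocated among the next signals at fair odds.

As in [1], histories may be merged into a layered graph, provided merged histories share $M$, $R$, the next-signal law and their successor nodes. Let $n$ count its nodes and edges. Let $\Lambda$ consist of $0$ and the values of $X$, and put $m=|\Lambda|\le n$.

**Theorem 3.** *The following are equivalent for $z\ge0$.*

1. *Some anytime contract has budget at most $B$ and pay at most $z$.*
2. *For some nonnegative $\mathbb P$-martingale $N$ with $N_0=z$, the rule*
$$w_t=\min(N_t,B)\,\mathbf 1\{M_t\le1\} \tag{5}$$
*is an anytime contract.*
3. *$F_\emptyset(z)\ge0$.*

*The functions $F_h$ and the least feasible $z$, if any, can be computed exactly in $O(nm)$ arithmetic operations. The optimal payments along a realized history then take $O(|\mathcal S|m)$ operations per step.*

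The proof is in Appendix C.3. For i.i.d. signals on a fixed alphabet, merging histories with equal counts gives $O(T^{2|\mathcal S|})$ operations. The account $N$ may depend on the order of the signals, but it never needs to be tabulated.

## 6 Exact Evaluation

### 6.1 Weak Signals

Take Bernoulli signals with $p=\frac12$, $q=\frac{1-\varepsilon}2$, $c_{\mathrm H}=1$ and $c_{\mathrm L}=0$. Let $S_t$ be the number of successes minus the number of failures. Let $\theta$ be the first time that $S_t=1$, and put $g_T=\mathbb E[\theta\wedge T]$.

**Proposition 4.** *The four optimal values have the following limits.*

| Quantity | Limit as $\varepsilon\to0$ | Growth of the limit as $T\to\infty$ |
|---|---|---|
| $\varepsilon B^{\mathrm{fix}}_T$ | $T/\mathbb E S_T^+$ | $\sqrt{2\pi T}$ |
| $\varepsilon B^\star$ | $2(1+g_{T-1})$ | $2\sqrt{8T/\pi}$ |
| $\varepsilon Z^{\mathrm{fix}}_T$ | $1$ | $1$ |
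| $\varepsilon Z^\star$ | $g_T$ | $\sqrt{8T/\pi}$ |

*The last limit is attained by contracts*

$$w_t=\frac{1+o(1)}{\varepsilon}\ \mathbb E\big[(4S_T-2)^+\mid\mathcal F_t\big]\,\mathbf 1\{S_t>0\}.$$

The proof is in Appendix D. The exit clause raises the budget by the factor $4/\pi$ in the limit. It shrinks the ratio between budget and pay from $\sqrt{2\pi T}$ to $2$.

### 6.2 Instances from Earlier Work

**The min-pay example.** The instance solved numerically in [1] has $p=\frac12$, $q=\frac14$, $c_{\mathrm H}=1$, $c_{\mathrm L}=0$ and $T=3$. With $B=\infty$, recursion (4) gives $F_\emptyset(0)=-3$, followed by slopes $\frac78,\frac34,\frac58,\frac12$ on intervals of lengths $2,1,\frac23,\infty$. Hence $Z^\star=\frac{23}6$, against $Z^{\mathrm{fix}}_3=\frac{24}7$. The contract pays $\frac{19}3,\frac{38}3,\frac{76}3$ at histories $1,11,111$, pays $\frac83,\frac{16}3$ at $01,011$, and pays nothing elsewhere.

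**Deployed models.** The leaderboard calibration in [1] has $c_{\mathrm H}=27.03$ and $c_{\mathrm L}=8.05$. Theorem 1 gives $B^\star/B^{\mathrm{fix}}_T\le2+c_{\mathrm L}/\Delta<2.43$ at every horizon. By Corollary 1, the ratio converges to about $1.42$.

## 7 Conclusion & limitations

With i.i.d. signals, the right to leave costs at most a factor 2 in budget, plus the running cost of the cheap model. Its main effect is on expected pay, because it removes most of the savings from paying on rare histories.

We have not determined the best constant for i.i.d. signals, which lies between $1.298$ and $2$, or the best coefficient of $\log T$ for independent signals. The constants in Theorem 2 are not optimized. Our results concern two routers and a bounded horizon, and they do not cover the more lenient audits of [1] with level $\alpha<1$.

## A How Stopping Hides Evidence

Throughout, $c_{\mathrm L}=0$ and $c_{\mathrm H}=1$. The routers below are realized by using one model for each conditional signal law.

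### A.1 Proof of Proposition 1

Let $0<\delta<1$ and $\eta=\delta/(2T)$. Step 1 passes with probability $\delta$ under $\pi_{\mathrm H}$ and $\delta-\eta$ under $\pi_{\mathrm L}$. If it passes, step 2 passes with probabilities $\frac34$ and $\frac14$, respectively. Every other signal is a fair coin under both routers.

Then $f_1=\eta$. The event of two initial passes gives $f_t\ge\delta/2$ for $t\ge2$, so $B^{\mathrm{fix}}=1/\eta$. Let $\tau=1$ after an initial pass and $\tau=T$ otherwise. Since $M_\tau=M_1$, we have $D(\tau)=\eta$. By (2), the price is at least $\mathbb E\tau=T-\delta(T-1)$. Let $\delta\to0$. ∎

### A.2 Proof of Proposition 2

Let $k=\lfloor\log_2T\rfloor$, $a_0=1$, and $a_j=2^{j-1}$ for $1\le j\le k$. Under $\pi_{\mathrm H}$ the signals are independent fair signs. The law under $\pi_{\mathrm L}$ differs only at the steps $2^j$, where sign $s$ has probability $(1-\varepsilon a_js)/2$. Put

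$$W_t=\sum_{j:\,2^j\le t}a_js_{2^j}.$$

Then $X_t/\varepsilon\to W_t^+$ as $\varepsilon\to0$. For $2^j\le t<2^{j+1}$, Jensen's inequality conditional on $s_{2^j}$ gives $\mathbb EW_t^+\ge a_j/2>t/8$. Hence $\lim\varepsilon B^{\mathrm{fix}}<8$.

Let $\tau$ be the first $t\ge1$ with $W_t=0$, capped at $T$. Until $\tau$, each step $2^j$ with $j\ge1$ doubles $W$ or sends it to zero, with equal probabilities. So $W$ does not change sign, and optional stopping gives $\mathbb EW_\tau^+=\mathbb E[W_\tau\mathbf 1\{s_1=1\}]=\frac12$.

Moreover, $\mathbb P(\tau>t)=2^{-j}$ for $2^j\le t<2^{j+1}$ and $j<k$. Thus $\mathbb E\tau\ge k+1$, and $\liminf\varepsilon B^\star\ge2(k+1)>2\log_2T$. ∎

### A.3 Proof of Proposition 3

*Budget.* Take $q=0$ and $p=x/T$. Then $f_t=1-(1-p)^t$ is concave in $t$, so $B^{\mathrm{fix}}=T/f_T$. Let $\tau=T$ after an initial success and $\tau=1$ otherwise. Then $D(\tau)=p$ and $\mathbb E\tau=1+p(T-1)$. The price is at least

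$$\frac{(1+p(T-1))\,(1-(1-p)^T)}{pT}\ \xrightarrow[T\to\infty]{}\ \frac{(1+x)(1-e^{-x})}{x}.$$

At $x=1.8$ the limit exceeds $1.298$. By continuity, the conclusion also holds for small $q>0$.

*Pay.* Take $q=(1-d)p$. Then $Z^{\mathrm{fix}}_t=t/(1-(1-d)^t)$, so $dZ^{\mathrm{fix}}\to1$ as $d\to0$. Let $\tau$ be the time of the first success, capped at $T$. Failures increase $M$, so $X_\tau\le d$. By (2), $dZ^\star\ge\mathbb E\tau\ge T(1-p)^T$. Let $p,d\to0$. ∎

## B Proof of Theorem 1

Suppose first that the signals are independent. For $j<t$, let $M_{j,t}$ be the likelihood ratio of $s_{j+1:t}$, and put $M_{j,t}=1$ for $j\ge t$. Define $X_{j,t}=(1-M_{j,t})^+$ and $f_{j,t}=\mathbb EX_{j,t}$. The variable $X_{j,t}$ is independent of $\mathcal F_j$.

For $a,b\ge0$ we have $ab\ge\min(a,1)+\min(b,1)-1$, and therefore $(1-ab)^+\le(1-a)^++(1-b)^+$. This gives

$$X_t\le X_j+X_{j,t}\qquad(j\le t). \tag{6}$$

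Apply (6) on each event $\{\tau\wedge t=j\}\in\mathcal F_j$ and take expectations. Since $D(\tau\wedge t)\le D(\tau)$, we obtain

$$D(\tau)\ \ge\ f_t-\mathbb E f_{\tau,t}\qquad\text{for every }t\ge1. \tag{7}$$

*I.i.d. signals.* Extend the signal sequence beyond $T$, and note that $f_{j,t}=f_{(t-j)^+}$. Summing (7) over $t=1,\dots,2T-1$ gives

$$(2T-1)D(\tau)\ \ge\ \mathbb E\sum_{t=1}^{2T-1}\big(f_t-f_{(t-\tau)^+}\big)=\mathbb E\sum_{t=2T-\tau}^{2T-1}f_t\ \ge\ f_T\,\mathbb E\tau.$$

The last step uses $2T-\tau\ge T$. This proves (3).

*Independent signals.* Discarding coordinates cannot increase total variation, so $f_{\tau,t}\le f_t\mathbf 1\{\tau<t\}$. Then (7) gives $\mathbb P(\tau\ge t)\le D(\tau)/f_t$. Summing over $t$ yields $\mathbb E\tau\le D(\tau)\sum_{t=1}^T1/f_t$.

*General signals.* Since $D(\tau)\ge f_1$, we have $\mathbb E\tau\le D(\tau)\,T/f_1$.

In all three cases $\mathbb EM_\tau=1$, so

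$$\Gamma(\tau)=\Delta\,\mathbb E\tau+c_{\mathrm L}\mathbb E[(\tau-1)(1-M_\tau)]\ \le\ \Delta\,\mathbb E\tau+c_{\mathrm L}(T-1)D(\tau). \tag{8}$$

Divide by $D(\tau)$, insert the bound on $\mathbb E\tau$, and apply (2). ∎

## C The Price in Expected Pay

### C.1 Proof of Theorem 2

*Upper bounds.* Theorem 1 gives $Z^\star\le B^\star\le2K/f_T$. By (8), $\Gamma(\tau)\le K$ for every $\tau$. The contract

$$w=\frac{K}{d\,\mathbb P(s^*)}\mathbf 1\{s_1=s^*\}$$

has $\mathbb Ew_\tau-\mathbb E_{\mathrm L}w_\tau=K$ for every $\tau$. It is therefore an anytime contract, and its pay is $K/d$. Finally, $\min(2K/f_T,\,K/d)\le3K/(f_T+d)$.

*Lower bounds when $c_{\mathrm L}=0$.* The rule $\tau=T$ gives $B^\star\ge K/f_T$. For $a>0$, let $\kappa_a=\inf\{t:X_t>a\}$. By (6), $X$ increases by at most $d$ per step. Together with Doob's maximal inequality, this gives

$$X_t\le a+d\ \text{ for }t\le\kappa_a,\qquad \mathbb P(\kappa_a\le T)\le f_T/a. \tag{9}$$

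Take $a=2f_T$ and $\tau=\kappa_a\wedge T$. Then $\mathbb E\tau\ge T/2$, and (2) gives

$$Z^\star\ge\frac{K}{4f_T+2d}. \tag{10}$$

*Lower bound on the budget for general costs.* Let $u=\lceil T/2\rceil$. Define $\tau_0=T$ if $M_u<1$, and $\tau_0=u$ otherwise. Then $\mathbb E\tau_0\ge T/2$, and

$$\mathbb E\tau_0-\mathbb E_{\mathrm L}\tau_0=(T-u)f_u\ \ge\ Tf_T/6.$$

Here we used $T-u\ge T/3$, and $f_T\le f_u+f_{T-u}\le2f_u$, which follows from (6). Since $\Gamma(\tau_0)=\Delta\mathbb E\tau_0+c_{\mathrm L}(\mathbb E\tau_0-\mathbb E_{\mathrm L}\tau_0)$, we get $\Gamma(\tau_0)\ge K/6$. Hence $B^\star\ge K/(6f_T)$.

*Lower bound on the pay for general costs.* We interrupt $\tau_0$ when $X$ becomes large, using the two-crossing argument of Hoffmann-Jørgensen [14]. Put $\rho=f_T+d$, $a=25\rho$ and $\kappa=\kappa_{2a+d}$.

Suppose $\kappa\le T$ and $\kappa_a=j$. By (6) and (9), $X_{j,t}>a$ for some $t\in(j,T]$. This last event is independent of $\mathcal F_j$ and has probability at most $f_T/a$. Summing over $j$ gives

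$$\mathbb P(\kappa\le T)\le(f_T/a)^2\le\frac{f_T}{625\rho}.$$

On $\{\kappa=j\}$ with $j\le t\le T$, (6) and (9) also give $\mathbb E[X_t\mid\mathcal F_j]\le2a+2d+f_T\le52\rho$.

For every $\tau\in\mathcal T_T$ we have $\Gamma(\tau)=\sum_{t=0}^{T-1}\mathbb E[(c_{\mathrm H}-c_{\mathrm L}M_t)\mathbf 1\{\tau>t\}]$. Since $c_{\mathrm H}-c_{\mathrm L}M_t\le\Delta+c_{\mathrm L}X_t$,

$$\begin{aligned}\Gamma(\tau_0)-\Gamma(\tau_0\wedge\kappa)&\le\sum_{t=0}^{T-1}\mathbb E\big[(\Delta+c_{\mathrm L}X_t)\mathbf 1\{\kappa\le t\}\big]\\&\le\frac{Tf_T}{625\rho}\,(\Delta+52c_{\mathrm L}\rho)\ \le\ \frac{52K}{625}\ <\ \frac K{12}.\end{aligned}$$

Thus $\Gamma(\tau_0\wedge\kappa)\ge K/12$, while $X_{\tau_0\wedge\kappa}\le52\rho$. By (2), $Z^\star\ge K/(624\rho)$. ∎

### C.2 Proof of Corollary 1

For the first part, let $r=\mathbb P(s^*)$. Since $d>0$, we have $r<1$, so the hypothesis forces $T\ge2$. Let $k=\lfloor1/r\rfloor\le T$. The event that $s^*$ occurs in the first $k$ steps gives

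$$f_T\ge(1-r+dr)^k-(1-r)^k\ge d\,kr(1-r)^{k-1}\ge\frac d{2e}.$$

The last step uses $kr\ge\frac12$ and $r\le1/k$. Theorem 2 now gives the claim. When $c_{\mathrm L}=0$, (10) gives $B^\star/Z^\star\le8(1+e)<30$.

For the second part, the law of large numbers gives $f_t\to1$. Since $\Delta T\le Z^{\mathrm{fix}}\le B^{\mathrm{fix}}$, both benchmarks equal $\Delta T+o(T)$. The independent case of Theorem 1 gives $Z^\star\le B^\star\le c_{\mathrm H}T+o(T)$.

For the reverse bound, fix $A>1$ and let $\sigma$ be the first time that $M_t\ge A$. Ville's inequality gives $\mathbb P(\sigma<\infty)\le1/A$. Under $\mathbb P_{\mathrm L}$, the walk $\log M_t$ has positive drift, so $\sigma$ is finite and $\mathbb E_{\mathrm L}[\sigma\wedge T]=o(T)$. As $X\le1$, (2) gives

$$Z^\star\ge\Gamma(\sigma\wedge T)\ge c_{\mathrm H}T(1-1/A)-o(T).$$

Divide by $T$, let $T\to\infty$, and then let $A\to\infty$. ∎

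### C.3 Proof of Theorem 3

*Equivalence of 1 and 2.* A contract of the form (5) has budget at most $B$, and pay at most $z$ by optional stopping.

Conversely, let $w$ satisfy statement 1. Define its Snell envelope by $Y_T=w_T$ and $Y_t=\max(w_t,\mathbb E[Y_{t+1}\mid\mathcal F_t])$ for $1\le t<T$. Then $Y_0:=\mathbb EY_1$ is the pay of $w$. Put

$$N_t=z+\sum_{i=1}^t\big(Y_i-\mathbb E[Y_i\mid\mathcal F_{i-1}]\big).$$

Since $Y$ is a supermartingale and $Y_0\le z$, we have $N_t\ge Y_t\ge w_t\ge0$ for $t\ge1$. Replacing $w$ by (5) weakly raises payments where $M\le1$ and removes them where $M>1$. Both changes preserve (1).

*Equivalence of 2 and 3.* For a given $N$, condition (1) for the contract (5) says that $\min_\tau\mathbb E\,\phi_{s_{1:\tau}}(N_\tau)\ge0$. This minimum is the root value $J_\emptyset$ of the recursion

$$J_h=\min\Big\{\phi_h(N(h)),\ \sum_s\mathbb P(s\mid h)J_{hs}\Big\},$$

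with only the first term at depth $T$ and only the second at the root.

The martingale property says that the values $y_s=N(hs)$ are feasible in (4) for $y=N(h)$. Backward induction therefore gives $J_h\le F_h(N(h))$. Equality holds everywhere if $N$ is built forwards from $N(\emptyset)=z$ by choosing maximizers in (4). Hence $\max_NJ_\emptyset=F_\emptyset(z)$.

*Complexity.* Call a function on $[0,\infty)$ *$\Lambda$-polygonal* if it is continuous, concave and piecewise linear with slopes in $\Lambda$. It has at most $m$ pieces. We store its value at $0$ and the length of its piece of each slope. Every $\phi_h$ is $\Lambda$-polygonal.

Suppose each $F_{hs}$ is $\Lambda$-polygonal, with lengths $\ell_{hs}(\lambda)\in[0,\infty]$. In the variables $\mathbb P(s\mid h)y_s$, problem (4) distributes $y$ units, and child $s$ offers $\mathbb P(s\mid h)\ell_{hs}(\lambda)$ units at rate $\lambda$. No allocation earns more than filling these offers in decreasing order of $\lambda$. By concavity, this greedy allocation uses an initial portion of each child's pieces, so it is feasible and optimal.

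It follows that $C_h$ is $\Lambda$-polygonal. Its value at $0$ is $\sum_s\mathbb P(s\mid h)F_{hs}(0)$. Its lengths are $\sum_s\mathbb P(s\mid h)\ell_{hs}(\lambda)$, in decreasing order of $\lambda$, up to the first infinite length. Computing them takes $O(m)$ operations per edge.

The minimum of two $\Lambda$-polygonal functions is again $\Lambda$-polygonal, and one sweep through their breakpoints finds it in $O(m)$ operations. All these functions depend on $h$ only through its node, so the total is $O(nm)$, including the sorting of $\Lambda$. A scan of $F_\emptyset$ finds the least feasible $z$ or shows that none exists. Along a realized history, one greedy allocation per step updates $N$. ∎

## D Proof of Proposition 4

For fixed $T$, we have $1-M_t=\varepsilon S_t+O(\varepsilon^2)$ uniformly over histories. This gives the two fixed-duration limits. Since $\mathcal T_T$ is finite, it also gives $\varepsilon B^\star\to\max_\tau\mathbb E\tau/\mathbb ES_\tau^+$.

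For an integer $y\ge0$, the conditional increment of $(S_t-y)^+$ is $\frac12\mathbf 1\{S_t=y\}$. So for every bounded stopping time $\tau$,

$$\mathbb E(S_\tau-y)^+=\tfrac12\sum_{t\ge0}\mathbb P(t<\tau,\ S_t=y). \tag{11}$$

*Budget.* Let $\sigma$ be the first return time of $S$ to $0$. Each visit to $0$ before $\tau$ starts an excursion that is independent of the past and has length distributed as $\sigma$. These excursions, each truncated at length $T$, cover all steps up to $\tau$. By (11),

$$\mathbb E\tau\le2\,\mathbb ES_\tau^+\cdot\mathbb E[\sigma\wedge T],$$

with equality for $\tau=\sigma\wedge T$. Conditioning on the first step gives $\mathbb E[\sigma\wedge T]=1+g_{T-1}$.

*Lower bound on pay.* For $\tau=\theta\wedge T$ we have $\max X_\tau=\varepsilon+O(\varepsilon^2)$. By (2), $\liminf\varepsilon Z^\star\ge g_T$.

*Upper bound on pay.* On the integers, let $\psi(x)=(4x-2)^+=2x^++2(x-1)^+$, and put $V_k(x)=\mathbb E\psi(x+S_k)$. For $x\le1$, let $G_k(x)$ be the expected time, capped at $k$, for the walk to reach $1$ from $x$.

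For $x=-y\le0$, the reflection principle and (11) give

$$G_k(x)-G_k(x+1)=\sum_{j=0}^{k-1}\mathbb P\Big(\max_{0\le i\le j}S_i=y\Big)=\sum_{j=0}^{k-1}\mathbb P\big(S_j\in\{y,y+1\}\big)=V_k(x).$$

In particular, $V_k(0)=G_k(0)=g_k$, and $V_k(x)\le G_k(x)$ for $x\le0$. Define

$$U_k(x)=\begin{cases}V_k(x)-G_k(x),&x\le1,\\ xV_k(x),&x\ge0.\end{cases}$$

The two formulas agree at $x=0$ and $x=1$, and $U_k(x)\le x^+V_k(x)$ everywhere. We claim that for $k\ge1$,

$$\tfrac12\big[U_{k-1}(x+1)+U_{k-1}(x-1)\big]-U_k(x)\ \ge\ 1.$$

For $x\le0$, the one-step recursions for $V$ and $G$ give equality. For $x\ge1$, the left side equals $\frac12[V_{k-1}(x+1)-V_{k-1}(x-1)]$. The function $\psi$ is nondecreasing, and $\psi(j+2)-\psi(j)\ge6$ for $j\ge0$. So the left side is at least $3\,\mathbb P(S_{k-1}\ge0)\ge\frac32$, which proves the claim.

Thus $U_{T-t}(S_t)-t$ is a submartingale starting at $0$, and

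$$\mathbb E\big[S_\tau^+\,V_{T-\tau}(S_\tau)\big]\ge\mathbb E\tau\qquad\text{for all }\tau\in\mathcal T_T.$$

For any $\eta>0$ and all small enough $\varepsilon$, the contract $w_t=(1+\eta)\varepsilon^{-1}V_{T-t}(S_t)\mathbf 1\{S_t>0\}$ therefore satisfies (1). Since $V_{T-t}(S_t)=\mathbb E[\psi(S_T)\mid\mathcal F_t]$ is a nonnegative martingale starting at $g_T$, its pay is at most $(1+\eta)g_T/\varepsilon$.

Finally, $\mathbb ES_T^+\sim\sqrt{T/(2\pi)}$ and $g_T=\mathbb E\psi(S_T)\sim4\,\mathbb ES_T^+$. This gives the last column of the table. ∎
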